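# Two Modalities Break the NP/PSPACE Dichotomy for Horn Modal Logics, Unless NP = PSPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Standpoint logic has small counter-models and a coNP-complete validity problem, whereas closely related logics are PSPACE-complete. For one modality and consistent universal Horn frame conditions, these are known to be the only two possibilities. We show that two modalities allow many more, already for *path conditions*, the Horn conditions that nested sequent calculi handle with propagation rules. Our technique, called *clocking*, lets a formula branch only as often as a given machine ticks. If NP ≠ PSPACE, it yields infinitely many pairwise inequivalent bimodal logics whose satisfiability problem lies in PSPACE but is neither in NP nor PSPACE-hard. Unconditionally, it yields a logic whose smallest counter-models have worst-case size $n^{\Theta(\log n)}$, and it shows that the polynomial model property is undecidable for bimodal path conditions. Finally, if seriality is also allowed, every level $\Pi^p_k$ of the polynomial hierarchy with $k\ge1$ is the exact complexity of validity in such a logic.

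## 1 Introduction

**Standpoint Logic and Small Counter-Models.** Standpoint logic (Gómez Álvarez and Rudolph 2021) describes several perspectives on a domain, with one modality for each. Its validity problem is coNP-complete, although that of multi-agent $\mathsf{KD45}$ is PSPACE-complete. Lyon and Gómez Álvarez (2022) gave it a nested sequent calculus. They proposed to match the coNP bound by guessing a single thread of a derivation and reading a small counter-model off its last sequent.¹ Their method invites a general question, because standpoint logic belongs to a much larger family.

**Example 1.** Write $x\to w$ for the condition that the endpoints of every path labeled $w$ are related by $R_x$, where a barred letter denotes a backward step. Transitivity is $x\to xx$ and Euclideanity is $x\to\bar xx$. Standpoint logic is obtained from seriality, the conditions $s\to s's$ and $s\to\overline{s'}s$ for all standpoints, $s'\to s$ whenever $s$ sharpens $s'$, and $*\to\varepsilon$ for the universal standpoint.

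Every finite set of such *path conditions* has a cut-free nested sequent calculus (Tiu, Ianovski, and Goré 2012). Must each of these logics either have polynomial counter-models, like standpoint logic, or be PSPACE-hard?

**Dichotomy Theorems.** Earlier work points to a positive answer. Ladner (1977) proved PSPACE-hardness for all logics between $\mathsf K$ and $\mathsf{S4}$, and Halpern and Rêgo (2007) showed that negative introspection brings satisfiability down to NP. Hemaspaandra and Schnoor (2008) proved that every unimodal logic defined by a universal Horn sentence has the polynomial model property or is PSPACE-hard. Michaliszyn, Otop, and Kieroński (2015) added the matching PSPACE upper bound. They also found undecidable bimodal Horn logics, which leaves the gap between NP and PSPACE-hardness untouched.

Our first contribution is a realization theorem (Thm. 1). Let $t(m)>m$ be nondecreasing and computable in time polynomial in its value. We construct finitely many bimodal path conditions whose satisfiability problem is polynomially equivalent to that of $\mathsf K$ with formulae of modal depth $m$ padded to length $t(m)$. The formulae of the bimodal logic are unrestricted.

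Our second contribution (Cor. 1) is that the Hemaspaandra–Schnoor dichotomy fails for two modalities unless NP = PSPACE. By their theorem, two is the least possible number. We also show unconditionally that counter-models can have quasi-polynomial size and that the polynomial model property is undecidable.

Our third contribution (Thm. 2) concerns serial frames. There, bimodal path conditions realize every decidable problem up to positive coNP reductions.

Two obstacles shape the main construction. Path conditions only add edges, so a successful computation cannot *enable* branching. Moreover, any relation used to check a computation is also available to formulae, which might branch along it. We therefore place the branching steps inside the trace of a machine and let errors in the trace *merge* branches. The edges used for checking are shared by all parallel branches, so a formula that follows one loses the branching it has accumulated.

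Several ingredients are classical. Detecting invalid computations by comparing mirrored configurations goes back to Hartmanis (1967), and delayed diagonalization to Ladner (1975). Word problems were encoded in modal logics by Fariñas del Cerro and Penttonen (1988) and by Kracht (1999). Thm. 2 combines that idea with an embedding theorem of Birget (1998). Bodirsky and Grohe (2008) proved analogous non-dichotomies for constraint satisfaction.

**Organization of Paper.** Sect. 2 defines the logics. Sect. 3 turns a machine into path conditions. Sect. 4 determines the complexity of the resulting logics, Sect. 5 treats seriality, and Sect. 6 concludes.

> ¹ The guess must select a conjunct separately in each component of a sequent. A single coloring of the input, as used in that paper, is not enough: $\Diamond_*(p\land\neg p)\lor\Box_*p\lor\Box_*\neg p$ is invalid, yet both of its proper colorings lead to an initial sequent. The coNP bound itself is unaffected.

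## 2 Path Logics

**Definition 1 (Syntax).** Formulae are given by
$$\varphi::=p\mid\neg p\mid\varphi\lor\varphi\mid\varphi\land\varphi\mid\Box_x\varphi\mid\Diamond_x\varphi\qquad(x\in\{a,b\})$$
and have the usual Kripke semantics over frames $(W,R_a,R_b)$. We write $|\varphi|$ for the length of $\varphi$ and $\mathrm{md}(\varphi)$ for its modal depth. For $w=x_1\cdots x_k$, we let $\Box_w$ stand for $\Box_{x_1}\cdots\Box_{x_k}$, and similarly for $\Diamond_w$. Implication is an abbreviation.

**Definition 2 (Path Conditions).** Let $R_{\bar x}$ be the converse of $R_x$. For a word $w$ over $\{a,b,\bar a,\bar b\}$, let $R_w$ be the corresponding composition, read from left to right. Let $\bar w$ be $w$ reversed with all bars flipped. A *path condition* $x\to w$, where $x\in\{a,b\}$, states that $R_w\subseteq R_x$.

For a finite set $G$ of path conditions, $\mathrm{Sat}(G)$ is the set of formulae satisfiable on a frame meeting $G$. We let $s_G(n)$ be the least number such that every member of $\mathrm{Sat}(G)$ of length at most $n$ has such a model with at most $s_G(n)$ points. We say that $G$ has the *polynomial model property* if $s_G$ is polynomially bounded.

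Path conditions are equality-free universal Horn sentences. We mostly work with satisfiability, so counter-models appear as models of the negated formula. Unless stated otherwise, reductions are polynomial-time many-one.

**Definition 3 (Clock).** A *clock* is a nondecreasing function $t:\mathbb N\to\mathbb N$ with $t(m)>m$ that is computable in time polynomial in $t(m)$. With $\mathsf K$ the basic unimodal logic, we define
$$K_t:=\{(\psi,1^k)\mid\psi\text{ is }\mathsf K\text{-satisfiable and }t(\mathrm{md}(\psi))\le k\},$$
$$h_t(n):=\min\{m\mid t(m)>n\}.$$

Note that $h_t(n)\le n$ is computable in time polynomial in $n$. Also, $K_t$ is in PSPACE, since $\mathsf K$-satisfiability is PSPACE-complete (Ladner 1977).

We will reduce to $K_t$ through games. An *$m$-round game* consists of numbers $m$ and $k$, in unary, and a Boolean circuit $C$. *Prover wins* if
$$\exists z_0\,\forall i_1\,\exists z_1\cdots\forall i_m\,\exists z_m\;\;C(z_0,i_1,z_1,\dots,i_m,z_m)=1,$$
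where each $z_j$ is a tuple of bits and each $i_j$, chosen by *Refuter*, ranges over $\{1,\dots,k\}$.

**Lemma 1.** *Fix $c\ge0$. From an $m$-round game one can compute in polynomial time a formula of modal depth $\max(m-c,0)$ that is $\mathsf K$-satisfiable iff Prover wins.*

*Proof.* The last round can be removed by letting Prover supply all $k$ answers together with $z_{m-1}$. Doing this at most $c$ times causes a polynomial blow-up, so we may assume $c=0$.

We now use Ladner's encoding. Let $\theta$ be a propositional formula stating that $C$ outputs 1, with extra variables for the gates. Take the conjunction of $\Box^m\theta$ and, for all $j<m$,
$$\Box^j\Big(\bigwedge_{i\le k}\Diamond(i_{j+1}=i)\;\land\;\bigwedge_p\big((p\to\Box p)\land(\neg p\to\Box\neg p)\big)\Big),$$
where $p$ ranges over the bits of $z_0,i_1,\dots,z_j$. The tree of a winning strategy is a model. Conversely, in any model Prover wins by following the witnesses of the diamonds. ∎

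## 3 Clocked Frames

We use machines whose consecutive passes over the tape mirror one another.

**Definition 4 (Sweeping Machine).** A *sweeping machine* has a finite state set $Q$ with a *tick state* $q_0$, a finite tape alphabet $\Delta$ containing a symbol $\star$, and a function $\delta:Q\times(\Delta\cup\{\bot\})\to Q\times\Delta$.

A *sweep* from the configuration $(q,\sigma_1\cdots\sigma_\ell)$ starts in $q$ and reads $\sigma_1,\dots,\sigma_\ell,\bot$, using $\delta$ to change state and write $\tau_1,\dots,\tau_{\ell+1}$. If it ends in $q'$, the next configuration is $(q',\tau_{\ell+1}\cdots\tau_1)$.

The *letters* of the machine are the *separators* $s_q$, for $q\in Q$, and the *work letters* $(q,\sigma)\in Q\times(\Delta\cup\{\bot\})$. If $\delta(q,\sigma)=(q',\tau)$, then $(q,\sigma)$ *has state* $q$, *reads* $\sigma$, *writes* $\tau$, and *leads to* $q'$. By convention, separators write $\bot$. The *trace* of a sweep starting in $q$ is $s_q$ followed by the work letters of its steps. We put $d:=s_{q_0}$.

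**Definition 5 (Faults).** A *mirror word* is a word $usv$, where $s$ is a separator and $u,v$ are equally long, possibly empty, words of work letters. There are two kinds of *fault*.

1. A two-letter word $cc'$ is a fault unless, for some $q$, one of the following holds:
   - $c=s_q$ and $c'$ is a work letter with state $q$;
   - $c$ reads a symbol of $\Delta$ and leads to $q$, and $c'$ is a work letter with state $q$;
   - $c$ reads $\bot$ and leads to $q$, and $c'=s_q$.
2. A word $c\mu c'$ is a fault if $\mu$ is a mirror word and $c'$ is a work letter that does not read what $c$ writes.

A word is *fault-free* if none of its factors is a fault. We let $D(n)$ be the largest number of occurrences of $d$ in a fault-free word of length at most $n$.

**Lemma 2.**

1. *The concatenated traces of a run are fault-free. Conversely, a fault-free word that begins and ends with a separator consists of the traces of consecutive sweeps, followed by the separator of the next sweep.*
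2. *For every clock $t$ there is a sweeping machine with the following property. From any configuration with state $q_0$ and exactly $j$ stars, the next configuration with state $q_0$ has $j+1$ stars. It is reached after a number of sweeps that is at least $t(j)$ and at most polynomial in $t(j)$.*
3. *Such a machine satisfies $D(n)\le h_t(n)+1$.*

*Proof.* (1) The first claim is immediate from the definitions. For the converse, cut the word before each separator. Since there are no faults of the first kind, each piece except the last is the trace of some sweep, and the next separator records its final state.

Suppose that the work letters of one piece write $\tau_1,\dots,\tau_\ell$. Since there are no faults of the second kind, the work letters of the next complete piece read $\tau_\ell,\dots,\tau_1,\bot$ in this order. That piece can neither end before it reads $\bot$ nor continue afterward. Hence the sweeps are consecutive.

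(2) The first sweep blanks every symbol other than $\star$. On additional tracks the machine then simulates a one-tape Turing machine, spending a constant number of sweeps, at least two, on each step. The tape gains a square at each end every two sweeps, so the simulation never runs out of space. The machine erases the stars one at a time to build the input $j$. It then computes $t(j)$, counts to $t(j)$, writes $j+1$ stars, and returns to $q_0$.

(3) Suppose that a fault-free word contains $m+2$ occurrences of $d$. By (1) and (2), the configuration at the penultimate one has at least $m$ stars. The word therefore has length at least $t(m)$, which exceeds $n$ when $m=h_t(n)$. ∎

Fix any sweeping machine $M$ and identify its letters with the numbers $2,\dots,N$, taking $d=2$. Then $N\ge4$. Letter $i$ will be represented by the path $a^ib$. The path $ab$ will serve as a pointer that jumps back across a mirror word. We abbreviate
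$$E:=\bar bb,\qquad[i]:=E\,a^ib\,E\quad(1\le i\le N).$$
The *fault tests* are the words

- $\overline{[c]}\,[c]\;[c']\,\overline{[c']}$, for each fault $cc'$ of the first kind;
- $\overline{[c]}\,[c]\;\overline{[1]}\;[c']\,\overline{[c']}\;[1]$, for each letter $c$ and each work letter $c'$ that does not read what $c$ writes.

Fig. 1 lists the conditions associated with $M$.

| | Conditions | Purpose |
|---|---|---|
| (P1) | $a\to\bar aaa$, $\;b\to\bar aab$ | $a$-siblings have the same successors |
| (P2) | $a\to\bar a^Na^N$, $\;a\to\bar a^{N-1}a^{N+1}$ | $a$-paths stabilize after $N$ steps |
| (P3) | $b\to E$, $\;b\to\overline{[i]}\,[i]$ | parallel branches lie in one $b$-cluster |
| (P4) | $a\to\bar b\,\bar a^3a^3\,ba$ | letters other than $d$ do not branch |
| (P5) | $b\to\bar a\,[1]$, $\;b\to\bar a\,\overline{[s]}$, $\;b\to\bar a\,\overline{[c']}\,[1]\,\overline{[c]}$ | the pointer |
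| (P6) | $a\to\rho\,a$, $\;b\to b\,\rho$ | faults merge branches |

*Figure 1: The set $G_M$. Here $1\le i\le N$, $s$ ranges over separators, $c$ and $c'$ over work letters, and $\rho$ over fault tests.*

We next describe the frames that these conditions are meant to produce.

**Definition 6 (Addresses).** An *address* is either the empty word $\varepsilon$ or a word $\iota_jz$, where $\iota_0,\dots,\iota_N$ are new symbols and $z\in\{1,\dots,N\}^*$. For $0\le i\le N$, we put $\varepsilon\cdot i:=\iota_i$. For $w\ne\varepsilon$, we put

- $w\cdot0:=w$;
- $w\cdot1:=w'$ if $w=w'\mu$ for a mirror word $\mu$, and $w\cdot1:=w1$ otherwise;
- $w\cdot i:=wi$ if $i\ge2$.

Given a set $A$ of addresses, we call $w\in A$ a *reset address* if there is a fault $cz$ such that $w$ ends in the letter $c$ and $wz\in A$.

A mirror suffix of $w$ is centered at the last separator of $w$, so it is unique. Observe also that $w\cdot i$ is never $\varepsilon$.

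**Definition 7 (Standard Frame).** A *block* is a sequence of non-empty sets $B^0,\dots,B^\ell$ with $\ell\le N$, called *layers*. A *standard frame* is a disjoint union of blocks, each with an address. Let $A$ be the set of addresses in use. The points of layer $i$ at address $w$ have *position* $(w,i)$. Points with position $(w,0)$ for $w\ne\varepsilon$ are *hubs*.

Within each block, $R_a$ relates all of $B^i$ to all of $B^{\min(i+1,N)}$, when that layer exists. Each layer with position $(w,i)$ *sees* a set of blocks with address $w\cdot i$, and $R_b$ relates all its points to all hubs of those blocks. There are no other edges. We require the following.

- (S1) If $w\ne\varepsilon$ and $i\le1$, the layer sees every block at $w\cdot i$.
- (S2) If $i\ge3$, the layer sees at most one block.
- (S3) Each reset address of $A$ carries exactly one block.

**Lemma 3 (Soundness).** *Every standard frame meets $G_M$.*

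*Proof.* The $a$-successors of a point lie in one layer, and the points of a layer have the same successors. This gives (P1). The paths in (P2) start in layer $N$ or $N-1$ and end in layer $N$ of the same block, which gives (P2).

Only hubs have $b$-predecessors. By (S1), $R_E$ relates exactly the hubs with equal addresses and is contained in $R_b$. Hence $R_{[i]}$ leads only from hubs at an address $w$ to hubs at $w\cdot i$. This gives (P3).

In (P4), the path $\bar a^3a^3$ starts in a layer with index at least 3 and returns to that layer. By (S2), the path $\bar b\,\bar a^3a^3\,b$ therefore joins hubs of one block, and these have the same $a$-successors.

Each path in (P5) begins with a backward $a$-step to a hub, so it starts at a position $(w,1)$ with $w\neq\varepsilon$. By (S1), it suffices to show that it ends at address $w\cdot1$. This is clear for the first path. For the second, $w=w's$ and the path ends at $w'=w\cdot1$. For the third, $w=w'c'$ and $w'\cdot1=w''c$, and the path ends at $w''$. Since $c\ne1$, we have $w'=w''c\mu$ for a mirror word $\mu$. Then $c\mu c'$ is a mirror word, and so $w\cdot1=w''$.

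Finally, consider a path labeled by a fault test that starts at a hub with address $w$. Its prefix $\overline{[c]}[c]$ shows that $w$ ends in $c$, and returns to $w$. For a test of the first kind, the rest of the path visits $wc'$ and returns to $w$. For a test of the second kind, $\overline{[1]}$ leads to an address $w\mu$ with $\mu$ a mirror word, again because $c\ne1$. The path then visits $w\mu c'$ and returns through $w\mu$ to $w$. In both cases $w$ is a reset address. By (S3), the path joins hubs of one block, which gives (P6). ∎

## 4 Realizing Intermediate Complexities via Clocking

We now show that every satisfiable formula has a standard model with little branching. Fix $\varphi$ of length $n$.

We assign a position to each *occurrence* of a subformula. The formula $\varphi$ has position $(\varepsilon,0)$, and Boolean connectives preserve positions. Passing under an $a$-modality changes $(w,i)$ to $(w,\min(i+1,N))$. Passing under a $b$-modality changes it to $(w\cdot i,0)$.

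Let $A_\varphi$ be the set of addresses that arise. Each step keeps the address, appends a symbol, or moves to a prefix. Hence $A_\varphi$ is prefix-closed and has at most $n$ members, each of length at most $n$.

Given $A\subseteq A_\varphi$, a position $(w,i)$ is *public* if $w\ne\varepsilon$ and $i\le1$, or if $w\cdot i$ is a reset address of $A$. Otherwise it is *private*.

**Definition 8 (Certificate).** A *certificate* for $\varphi$ is a standard frame with address set $A\subseteq A_\varphi$ in which each point is labeled by a set of occurrences of its own position. It must meet the following conditions.

- (C1) Some label contains $\varphi$, and the labels are *saturated*. That is, no label contains complementary literals; a label contains both conjuncts of each of its conjunctions and a disjunct of each of its disjunctions; and if it contains $\Box_x\psi$ (respectively $\Diamond_x\psi$), then $\psi$ labels every (respectively some) $x$-successor.
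- (C2) Each layer has at most $n$ points.
- (C3) The blocks form a forest, in which the children of a block are the blocks seen by its layers with private positions. Each such layer sees at most $n$ blocks. Each address in $A$ carries between 1 and $n$ roots, called *seeds*.
- (C4) Each $\Diamond_b\psi$ in a label at a public position has a witness in a seed.

**Lemma 4 (Completeness).** *We have $\varphi\in\mathrm{Sat}(G_M)$ iff $\varphi$ has a certificate.*

*Proof.* Given a certificate, make $p$ true where an occurrence of the literal $p$ is in the label. By induction and (C1), every occurrence in a label is true at that point. The frame meets $G_M$ by Lem. 3.

Conversely, let $\varphi$ be true at a point $x_0$ of a model whose frame meets $G_M$. By (P3), $R_b$ is Euclidean. Thus $R_E$ is an equivalence relation on the points that have a $b$-predecessor, and it agrees with $R_b$ there. We call its classes *cells*. The $b$-successors of any point lie in one cell. Each $R_{[i]}$ is a union of products of cells, and by (P3) it maps a cell to at most one cell.

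A *source* is a non-empty set $X$ of points that all have the same $a$-successors and the same $b$-successors. Put $X^i:=R_{a^i}(X)$. By (P1), each non-empty $X^i$ is a source. By (P2), $X^{N+1}=X^N$.

For each address $w\ne\varepsilon$ we define a set $V_w$, which is a cell or empty. Let $V_{\iota_i}$ be the cell containing $R_{a^ib}(x_0)$ if this set is non-empty, and let it be empty otherwise. Let $V_{wi}:=R_{[i]}(V_w)$. We take $A$ to consist of $\varepsilon$ and all $w\in A_\varphi$ with $V_w\ne\emptyset$. This set is prefix-closed.

*Claim 1. If $y$ is an $a$-successor of a point of $V_w$, then $R_b(y)=V_{w\cdot1}$.*

If $w\cdot1=w1$, this follows from the definition of $V_{w1}$ and the first condition in (P5). Otherwise $w=w'\mu$ for a mirror word $\mu$. Since $R_b(y)$ lies in one cell and $V_{w'}\ne\emptyset$, it suffices to prove $V_{w'}\subseteq R_b(y)$. We use induction on $\mu$.

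If $\mu$ is a separator, the second condition in (P5) applies. Otherwise $\mu=c\mu'c'$. Since $V_w\ne\emptyset$, some point of $V_{w'c\mu'}$ has an $a$-successor. By the induction hypothesis, $R_{[1]}$ contains $V_{w'c\mu'}\times V_{w'c}$. Hence $\overline{[c']}[1]\overline{[c]}$ relates all of $V_w$ to all of $V_{w'}$, and the third condition in (P5) applies.

*Claim 2. If $w$ is a reset address of $A$, then $V_w$ is a source, and every point with a $b$-successor in $V_w$ is $R_b$-related to all of $V_w$.*

Let $cz$ be a fault witnessing that $w$ is a reset address. Then $\overline{[c]}[c]$ relates all pairs in $V_w$. If $z=c'$, so does $[c']\overline{[c']}$, because $V_{wc'}\ne\emptyset$. If $z=\mu c'$, some point of $V_{w\mu}$ has an $a$-successor, so $R_{[1]}$ contains $V_{w\mu}\times V_w$ by Claim 1. Then $\overline{[1]}[c']\overline{[c']}[1]$ relates all pairs in $V_w$. In either case a fault test relates all pairs in $V_w$, and (P6) gives the claim.

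We now build the certificate. To *sample* a non-empty set at a position means to choose between 1 and $n$ of its points so that each occurrence with that position that is true somewhere in the set is true at a chosen point. The *block of a source $X$ at $w$* has as its layer $i$ a fresh copy of a sample of $X^i$ at $(w,i)$, for each $i\le N$ with $X^i\neq\emptyset$. Its points are labeled by the occurrences of their position that are true at them.

The seed at $\varepsilon$ is the block of $\{x_0\}$. The seed at a reset address $w$ is the block of $V_w$. At every other $w\in A$, the seeds are the blocks of the singletons in a sample of $V_w$ at $(w,0)$.

Consider layer $i$ of the block of a source $X$ at $w$, and put $Y:=R_b(X^i)$. We have $Y\subseteq V_{w\cdot i}$, using Claim 1 when $w\ne\varepsilon$ and $i=1$. If $Y=\emptyset$ or $w\cdot i\notin A$, the layer sees nothing. Otherwise there are three cases.

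- If $(w,i)$ is public, the layer sees all blocks at $w\cdot i$. Here $Y=V_{w\cdot i}$, by the definition of cells and Claims 1 and 2.
- If $(w,i)$ is private and $i\ge3$, then $Y$ is a source by (P4). The layer sees one new child, the block of $Y$.
- If $(w,i)$ is private and $i\le2$, the layer sees new children, the blocks of the singletons in a sample of $Y$ at $(w\cdot i,0)$.

Children have longer addresses than their parents, so the construction terminates. Condition (S1) holds because $Y=V_{w\cdot i}$ whenever $w\ne\varepsilon$ and $i\le1$. Condition (S3) holds because no child has a reset address, and (S2) then follows from the case distinction.

Every edge copies an edge of the given model, so all boxes are respected. Sampling provides the witnesses for diamonds, and at public positions it provides them among the seeds. Thus (C1)–(C4) hold. ∎

Call an edge of the forest *branching* if it leaves a layer with index at most 2. Cutting all branching edges splits the forest into *segments*. By (S2), a segment has at most one block per address, and hence at most $n$ blocks.

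**Lemma 5.** *Every branch of a certificate has at most $D(n)+1$ branching edges. Hence $s_{G_M}(n)\le n^{O(D(n)+1)}$.*

*Proof.* A branch appends to the address of its seed a word $u$ of machine letters, possibly preceded by one symbol $\iota_j$. If $u$ contained a fault $cz$, the address reached just after this $c$ would be a reset address. No child has such an address, so $u$ is fault-free. Every branching edge appends either $\iota_j$ or $d$, which proves the first claim.

There are at most $n^2$ seeds. Each segment has $O(n^2)$ points and at most $3n^2$ outgoing branching edges. The size bound follows by Lem. 4. ∎

**Theorem 1 (Realization).** *For every clock $t$ there is a finite set $G$ of path conditions over two modalities such that $\mathrm{Sat}(G)$ and $K_t$ reduce to each other. Moreover, $s_G(n)\le n^{O(h_t(n)+1)}$, and $G$ lacks the polynomial model property.*

*Proof.* Let $G:=G_M$, with $M$ as in Lem. 2(2). The upper bound on $s_G$ follows from Lems. 2(3) and 5.

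*Reduction of $\mathrm{Sat}(G)$ to $K_t$.* Put $h:=h_t(n)$. We check the existence of a certificate by a game with $h+2$ rounds. A segment is described by its labeled blocks, their edges, and the hub layers of the children across its branching edges. For a public layer, one bit records whether it sees all blocks at the target address or none. By (S1) and (S3), there is no other possibility.

Prover first announces $A$, the segments of all seeds, and a set $U_w$ of occurrences for each $w\in A\setminus\{\varepsilon\}$. In each round, Refuter picks a child across a branching edge shown in the previous move, and Prover shows its segment. If there is no such child, the remaining rounds are idle. The segment shown in the final round must have no outgoing branching edge.

The circuit checks (S1)–(S3) and (C1)–(C4) on the data shown, with one change. For $\Box_b\psi$ in a public layer that sees the blocks at $w$, it checks $\psi\in U_w$. It also checks that the label of every hub shown at $w$ contains $U_w$. All moves have polynomial size, and Refuter has polynomially many choices.

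A certificate gives a winning strategy: take $U_w$ to be the intersection of the labels of the hubs at $w$, and apply Lems. 2(3) and 5. Conversely, the segments played by a winning strategy assemble into a certificate. Indeed, the only conditions linking different plays concern public layers, and these are secured by the seeds and the sets $U_w$.

By Lem. 1 with $c=3$, we obtain a formula $\psi$ of modal depth $\max(h-1,0)$ that is $\mathsf K$-satisfiable iff $\varphi\in\mathrm{Sat}(G)$. Since $t(\mathrm{md}(\psi))\le\max(n,t(0))$, the pair $(\psi,1^{\max(n,t(0))})$ is the required instance.

*Reduction of $K_t$ to $\mathrm{Sat}(G)$.* Given $(\psi,1^k)$, let $m:=\mathrm{md}(\psi)$. If $t(m)>k$, output $p\land\neg p$. Otherwise, run $M$ from state $q_0$ on the empty tape. Write its trace as $u_0u_1u_2\cdots$, where each $u_j$ begins with $d$ and contains no other $d$. By Lem. 2(2), the words $u_0,\dots,u_{m-1}$ can be computed in time polynomial in $k$.

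Let $\hat u_j$ result from $u_j$ by replacing each letter $i$ with $a^ib$. We obtain $\hat\psi$ from $\psi$ by replacing each box or diamond that lies under exactly $j$ other modalities with $\Box_{\hat u_j}$ or $\Diamond_{\hat u_j}$, respectively.

A model of $\hat\psi$ yields a model of $\psi$ on the pairs $(x,j)$. The pair $(x,j)$ has the valuation of $x$, and its successors are the pairs $(y,j+1)$ with $y\in R_{\hat u_j}(x)$.

Conversely, take a tree model of $\psi$ of depth at most $m$. Subdivide each edge leaving depth $j$ into a path spelling $u_j$. Turn each node of the subdivided tree into a block of $N+1$ singleton layers, whose address is $\iota_0$ followed by the word leading to that node. For $i\ge2$, layer $i$ sees the blocks of the node's $i$-children, and layers 0 and 1 are governed by (S1).

The tree branches only at the letter $d$, so (S2) holds. The trace is fault-free, so there are no reset addresses. By Lem. 3, the frame meets $G$. From the hub of an original node of depth $j$, the relation $R_{\hat u_j}$ reaches exactly the hubs of its original children. With the original valuation on these hubs, $\hat\psi$ is therefore true at the root.

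*Large models.* Let $\psi_{m,k}$, for $m\le k$, be the formula of Lem. 1 for $c=0$ and a circuit that always outputs 1. Every model of it realizes at least $k^m$ valuations. By the construction on pairs above, the same is true of $\hat\psi_{m,k}$. The length of $\hat\psi_{m,k}$ is bounded by one fixed polynomial in $k$ and $t(m)$. Fixing a large $m$ and letting $k$ grow therefore defeats any polynomial bound on $s_G$. ∎

It remains to choose a suitable clock.

**Lemma 6.** *Assume NP ≠ PSPACE, and let $X_1,\dots,X_r$ be decidable languages outside NP. There is a clock $t$ such that $K_t\notin\mathrm{NP}$ and no $X_i$ reduces to $K_t$.*

*Proof.* Put $t(0):=1$ and extend $t$ in stages. The stages treat, in an effective order, every polynomially time-bounded nondeterministic machine and every pair of an index $i$ and a polynomially time-bounded function $f$. Suppose that $t(0),\dots,t(m)$ have been fixed.

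*Stage for $(i,f)$.* Let $K^{\le m}$ be the set of members of $K_t$ of modal depth at most $m$. This set is already determined. It lies in NP, because satisfiable formulae of bounded depth have tree models of polynomial size. Hence $f$ does not reduce $X_i$ to $K^{\le m}$, and exhaustive search finds a counterexample $z$, say after $e$ steps.

Put $t(m+1):=t(m)+e+|f(z)|+1$. Then $f(z)$ is too short to be a member of $K_t$ of depth greater than $m$. Thus $f(z)\in K_t$ iff $f(z)\in K^{\le m}$, and $f$ does not reduce $X_i$ to $K_t$.

*Stage for a machine $T$.* Let $t'$ extend the values fixed so far by $t'(m+j):=t(m)+j$. As $t'$ grows linearly, $K_{t'}$ is PSPACE-hard and so is not in NP. Exhaustive search therefore finds an input on which $T$ disagrees with $K_{t'}$.

For $j=1,2,\dots$, put $t(m+j):=t'(m+j)$ and perform one step of this search. Stop once the input has been found and $m+j$ exceeds its length. On that input $K_t$ agrees with $K_{t'}$, so $T$ does not accept $K_t$.

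The function $t$ is strictly increasing, and every search step is matched by an increase of $t$ by at least one. Replaying the stages thus computes $t(m)$ in time polynomial in $t(m)$. ∎

**Corollary 1.** *The following hold for finite sets $G$ of path conditions over two modalities.*

1. *If NP ≠ PSPACE, there are infinitely many pairwise inequivalent problems $\mathrm{Sat}(G)$ that lie in PSPACE and are neither in NP nor PSPACE-hard.*
2. *There is a set $G$ with $s_G(n)=n^{\Theta(\log n)}$.*
3. *It is undecidable whether a given $G$ has the polynomial model property.*

*Proof.* (1) Let $X_1$ be PSPACE-complete. Given $X_1,\dots,X_r$, let $X_{r+1}$ be the problem $K_t$ supplied by Lem. 6. It is in PSPACE and outside NP, and no earlier $X_i$ reduces to it. Apply Thm. 1 to $X_2,X_3,\dots$.

(2) Take $t(m)=2^m$. The upper bound is in Thm. 1. For the lower bound, $\hat\psi_{m,2^m}$ has length $2^{O(m)}$ and needs at least $2^{m^2}$ points.

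(3) Given a Turing machine $T$, construct a sweeping machine $M$ as in Lem. 2(2) that, on $j$ stars, simulates $T$ on the empty input for $j$ steps. If $T$ has halted, $M$ never ticks again. Otherwise it ticks with $j+1$ stars, after at least $j+1$ sweeps.

If $T$ never halts, $M$ is a machine for the clock $t(m)=m+1$. Then $G_M$ lacks the polynomial model property by the proof of Thm. 1. If $T$ halts, $D$ is bounded by Lem. 2(1), and $G_M$ has the property by Lem. 5. ∎

**Example 2.** The logic in statement 2 involves no diagonalization, and it is already a plausible intermediate case. If its satisfiability problem were PSPACE-hard, guessing a model would place PSPACE in nondeterministic time $2^{O(\log^2n)}$. If it were in NP, propositional tautologies of length $n$ could be recognized in nondeterministic time $2^{O(\sqrt n)}$. To see the latter, let Refuter spell out an assignment in $\lceil\sqrt n\rceil$ rounds of $\lceil\sqrt n\rceil$ bits, and apply Lem. 1 and Thm. 1.

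## 5 Realizing Arbitrary Complexities via Seriality

Standpoints are required to be non-empty, which corresponds to seriality. Seriality lets path conditions compute on parts of a frame that the input formula never reaches.

Let $\mathrm{Val}_D(G)$ be the set of formulae valid on all frames that meet $G$ and in which both relations are serial. A *positive coNP reduction* of $X$ to $B$ consists of a polynomial $p$ and a polynomial-time map from pairs $(z,y)$ to negation-free Boolean formulae over constants and atoms "$z'\in B$". We require that $z\in X$ iff the formula is true for every $y$ of length $p(|z|)$.

We use the following theorem of Birget (1998). Let $S$ be a finitely generated semigroup whose word problem is solvable in nondeterministic time $T$, with $T$ superadditive. Then $S$ embeds into a finitely presented semigroup whose word problem has a conjunctive linear-time reduction to that of $S$. Every decidable word problem has such a bound $T$.

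**Theorem 2 (Universality).** *For every decidable $B\subseteq\{0,1\}^*$ there is a finite set $G$ of path conditions over two modalities such that $B$ reduces to $\mathrm{Val}_D(G)$, and $\mathrm{Val}_D(G)$ has a positive coNP reduction to $B$.*

*Proof.* Let $S$ have generators $0,1,\triangleright,e,f$ and relations $\triangleright ze=\triangleright zf$ for $z\in B$. Two words are equal in $S$ iff they differ only by exchanging $e$ and $f$ directly after factors $\triangleright z$ with $z\in B$. So $B$ reduces to the word problem of $S$, which in turn reduces conjunctively to $B$. Birget's theorem gives a finitely presented semigroup with the same two properties.

Replace its $i$-th generator by $aa(ba)^ibb$ in all relations, and let $H$ be the resulting semigroup on the generators $a,b$. Distinct occurrences of these code words never overlap. Each word thus splits uniquely into maximal runs of code words and leftover letters, and a relation rewrites within one run. Hence $H$ again has both properties. We adjoin an identity to $H$.

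Let $G$ contain $y\to\bar xxy$ for all $x,y\in\{a,b\}$. For each defining relation of $H$, read in both directions and written as $ux=v$ with $x$ a letter, let $G$ also contain $x\to\bar uv$.

Consider a serial frame meeting $G$. For every point $x_0$ and word $u\in\{a,b\}^*$, the set $R_u(x_0)$ is a source, by induction on $u$. Seriality and $x\to\bar uv$ give $R_v\subseteq R_{ux}$. It follows that $R_u=R_v$ whenever $u=_Hv$.

Conversely, choose disjoint non-empty sets $W_g$ for $g\in H$, and let $R_x$ be the union of the sets $W_g\times W_{gx}$. This *Cayley frame* is serial and meets $G$. Therefore $\Box_up\to\Box_vp$ is in $\mathrm{Val}_D(G)$ iff $u=_Hv$, which gives the reduction from $B$.

For the other direction, let $\varphi$ have length $n$. The *modal path* of an occurrence is the word of modality indices above it, and we let $U$ be the set of modal paths in $\varphi$. A *sketch* assigns to each $u\in U$ a non-empty set $T_u$ of at most $n$ valuations of the variables of $\varphi$. It determines a finite model with points $(u,\nu)$ for $\nu\in T_u$, in which $R_x$ relates all points over $u$ to all points over $ux$. The sketch is *successful* if $\varphi$ is true at a point over $\varepsilon$.

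We claim that $\varphi$ is satisfiable on a serial frame meeting $G$ iff some successful sketch has $T_u=T_v$ whenever $u=_Hv$.

Given such a sketch, take a Cayley frame in which $W_g$ carries the valuations $T_u$ whenever $u\in U$ represents $g$. By induction, each occurrence with modal path $u$ has the same truth value at $(u,\nu)$ and at the corresponding point of $W_g$.

Conversely, let $\varphi$ be true at $x_0$. For each set $Y$ of the form $R_u(x_0)$ with $u\in U$, consider all occurrences whose modal paths lead from $x_0$ to exactly $Y$. Choose between 1 and $n$ points of $Y$, including a witness for each such occurrence that is true somewhere in $Y$. Let $T_u$ be the set of their valuations. Then $T_u$ depends only on $R_u(x_0)$, so $u=_Hv$ implies $T_u=T_v$. Since each $Y$ is a source, induction shows that occurrences true at chosen points remain true in the sketch. This proves the claim.

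Thus $\varphi$ is unsatisfiable iff, for every successful sketch, there are $u,v\in U$ with $T_u\ne T_v$ and $u=_Hv$. Each equation is equivalent to a conjunction of atoms "$z\in B$", or to a constant. Applied to the negation of the input, this is a positive coNP reduction. ∎

**Corollary 2.** *For every $k\ge1$ there is a finite set $G$ of bimodal path conditions whose validity problem over serial frames is $\Pi^p_k$-complete.*

*Proof.* Let $B$ be $\Pi^p_k$-complete. The class $\Pi^p_k$ is closed under polynomial-size negation-free Boolean combinations and under polynomially bounded universal quantification. Now apply Thm. 2. ∎

## 6 Conclusion and Future Work

The contrast between standpoint logic and its PSPACE-complete relatives does not extend to a dichotomy for path conditions, unless NP = PSPACE. Two modalities suffice to tie the amount of branching in a model to the running time of a machine. For the same reason, no algorithm recognizes the bimodal path conditions for which a search for polynomial counter-models is complete. With seriality, validity can be complete for any level $\Pi^p_k$ with $k\ge1$.

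We leave two questions open. The first is whether a level such as $\Pi^p_2$ can be realized without seriality. Our clocks do not achieve this directly, because each branching step also provides an alternation. The second is whether the dichotomy holds for a single relation when formulae may use its converse.
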